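# The Approximability of Rent-Recoverable Robust Shortest Paths with a Fixed Number of Scenarios

Claude

*Autonomous unpublished manuscript*

In the rent-recoverable robust (Rent-RR) shortest path problem, a path is reserved before the cost scenario is known and may be exchanged afterwards. A reservation costs an $\alpha$-fraction of the scenario cost, and unreserved arcs carry a surcharge of a $\beta$-fraction. For a fixed number of scenarios, Büsing proved weak **NP**-hardness, and her algorithm achieves the factor $\min\{2+\beta,1/\alpha\}+\varepsilon$. We study how far this factor can be improved in directed graphs, assuming $\mathbf P\ne\mathbf{NP}$. For $\beta\ge1$, every $\alpha\in\,]0,1[$, and every fixed number $r\ge2$ of scenarios, we show that the approximation threshold is exactly $(1+\beta)/(1+\alpha\beta)$. The upper bound comes from a robust shortest path in a graph of token placements. The condition $\beta\ge1$ is sharp: for every $\beta<1$ and every $\alpha>\beta$, the threshold is strictly larger once $r$ is a sufficiently large constant. For $\beta<1$ we do not determine the threshold, but we prove that the relative error guaranteed by our algorithm cannot be halved for large constant $r$.

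**Keywords:** robustness; recovery; shortest path problem; discrete scenarios; approximation; inapproximability

## 1. INTRODUCTION

### 1.1. The Rent-RR Shortest Path Problem

Consider a freight carrier that books a route long before the journey. At booking time it has only a few forecasts of the prices, say one for a calm and one for a congested season. Once the prices are known, it may abandon parts of the route. It then loses the booking fee for these parts and pays a surcharge for their replacement. The carrier wants a booking that is cheap under every forecast. Büsing [7] formalized such decisions as follows.

**Definition 1** (Rent-RR Shortest Path Problem). *An instance consists of a directed graph $G=(V,A)$, vertices $s$ and $t$, and scenarios $S_1,\dots,S_r$ with cost functions $c_1,\dots,c_r:A\to\mathbb N$. Let $\mathcal P$ be the set of simple $(s,t)$-paths. For a rental factor $\alpha\in\,]0,1[$ and an inflation factor $\beta\ge0$, the cost of $p\in\mathcal P$ in $S_i$ is*
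$$C_i(p)=\alpha c_i(p)+\min_{q\in\mathcal P}\big((1-\alpha)c_i(q)+(\alpha+\beta)c_i(q\setminus p)\big).$$
*We seek a path minimizing the total cost $c(p)=\max_iC_i(p)$.*

Throughout, $r$ is fixed and $\alpha,\beta$ are fixed rationals. Costs may be zero. Our constructions use rational costs, which are scaled to integers.

Let
$$\lambda=\frac{1+\beta}{1-\alpha}>1 .$$
Given $p$ and $S_i$, define the *weight* of an arc $a$ as $c_i(a)$ if $a\in p$ and as $\lambda c_i(a)$ otherwise. Let $R_i(p)$ be the minimum weight of an $(s,t)$-path. Then
$$C_i(p)=\alpha c_i(p)+(1-\alpha)R_i(p),\qquad R_i(p)\le c_i(p). \tag{1.1}$$
In particular, $c(p)$ can be computed in polynomial time.

### 1.2. Related Results

The robust shortest path problem asks for a path minimizing $\max_ic_i(p)$. Yu and Yang [18] proved it weakly **NP**-hard for two scenarios. Aissi et al. [2] gave a fully polynomial-time approximation scheme (FPTAS) for every fixed $r$. If $r$ is part of the input, no constant factor is achievable unless $\mathbf P=\mathbf{NP}$ [16].

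Büsing [7] transferred these hardness results to the Rent-RR problem. She also showed that a $\gamma$-approximate robust path is a $\min\{\gamma+1+\beta,\gamma/\alpha\}$-approximate Rent-RR solution. For fixed $r$, this leaves a gap between weak **NP**-hardness and the factor $\min\{2+\beta,1/\alpha\}+\varepsilon$. We know of no later improvement on either side.

Subsequent work has concentrated on models in which the number of exchanged arcs is bounded. For these, Jackiewicz et al. obtained polynomial algorithms for interval scenarios in acyclic graphs [13] and hardness in the polynomial hierarchy for $\Gamma$-scenarios [14].

Several of our tools come from elsewhere. Token games for path problems go back to Fortune et al. [12] and Feldman and Ruhl [11]. Pairs of paths that share only designated arcs appear in Adjiashvili's work on fault-tolerant paths [1]. Our second lower bound uses the monotone expanders of Bourgain and Yehudayoff [6]. Hardness of independent set on a related graph class, that of bounded twin-width, is studied by Bonnet et al. [5].

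### 1.3. Our Contribution and Outline

Our results involve three factors:
$$\rho_0=\frac{1+\beta}{1+\alpha\beta},\qquad
\rho_1=1+\frac{(1-\alpha)(\alpha+\beta)}{1+\alpha^2+2\alpha\beta},\qquad
\rho_2=1+\frac{(1-\alpha)(\alpha+\beta)}{2+2\alpha\beta}.$$
In terms of $\lambda$, they read
$$\rho_0=\frac{\lambda}{\alpha\lambda+1},\qquad
\rho_1=\frac{(1+\alpha)\lambda}{2\alpha\lambda+1-\alpha},\qquad
\rho_2=\frac{(1+\alpha)(\lambda+1)}{2(\alpha\lambda+1)}.$$
Direct calculation gives
$$\rho_1\le\rho_0\iff\beta\ge1,\qquad \rho_2>\rho_0\iff\beta<\alpha,\qquad \rho_2-1>\tfrac12(\rho_1-1). \tag{1.2}$$

Section 2 contains the lower bounds, which assume $\mathbf P\neq\mathbf{NP}$. Two scenarios already exclude every factor below $\rho_0$ (Section 2.1). A sufficiently large constant number of scenarios excludes any given factor below $\rho_2$ (Sections 2.2 and 2.3). Thus the approximation scheme for the robust problem has no Rent-RR counterpart, even when $\beta=0$.

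In Section 3, we achieve the factor $\max\{\rho_0,\rho_1\}+\varepsilon$ for every fixed $r$. This improves on [7] for all $\alpha$ and $\beta$, and it matches the lower bound for $\beta\ge1$. For $\alpha=1/3$ and $\beta=1$, the guarantee drops from $3$ to the optimal $3/2$. For $\alpha=1/2$ and $\beta=0$, it drops from $2$ to $6/5$, while $\rho_2=9/8$. We also give an FPTAS for acyclic graphs and fixed $r$.

## 2. LOWER BOUNDS FOR THE RENT-RR SHORTEST PATH PROBLEM

### 2.1. Two Scenarios

It can pay to lengthen the first-stage path only to reserve an arc for the recovery. Deciding whether a simple path can collect this arc is hard. The reduction follows the idea that Büsing [7, Theorem 3] used for the model with bounded recovery.

**Theorem 2.** *For $\beta>0$, the Rent-RR shortest path problem with two scenarios is strongly **NP**-hard. It has no approximation algorithm with a factor smaller than $\rho_0$, unless $\mathbf P=\mathbf{NP}$.*

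**Proof.** Consider a directed graph with distinct vertices $s_1,t_1,s_2,t_2$. It is **NP**-complete to decide whether it contains an $(s_1,t_1)$-path and an $(s_2,t_2)$-path that are vertex disjoint [12]. Add vertices $s,w,t$ and the arcs
$$(s,s_1),\quad(s,t_2),\quad(w,s_2),\quad e=(t_1,w),\quad f=(t_2,t),\quad g=(w,t).$$
Set $c_1(e)=1$, $c_1(f)=\lambda$, and $c_2(g)=\lambda/\alpha$. All other costs are $0$.

Suppose the two disjoint paths exist. Joining them through $w$ gives a path $p\in\mathcal P$ that contains $e$ and $f$ but not $g$. Then $C_2(p)=0$. In $S_1$ we can follow $p$ to $w$ and take $g$, so $R_1(p)\le1$. Hence $c(p)\le\alpha(\lambda+1)+1-\alpha=\alpha\lambda+1$.

Suppose they do not exist, and let $p\in\mathcal P$. If $g\in p$, then $C_2(p)\ge\lambda$. Otherwise $p$ ends with $f$. If it also contained $e$, it would visit $s_1,t_1,w,s_2,t_2$ in this order and provide the two disjoint paths. So $e\notin p$, and both $e$ and $f$ have weight $\lambda$ in $S_1$. Every $(s,t)$-path uses one of them, so $C_1(p)=\lambda$.

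The optimal values in the two cases differ by a factor of at least $\rho_0$. ∎

### 2.2. More Scenarios

Theorem 2 gives nothing for $\beta=0$. We now exploit a second difficulty: a recovery path may alternate between two distant parts of the reserved path, and thereby check that the choices made there fit together. The checks of one scenario must respect the order of both parts. This leads to the following version of label cover.

**Definition 3** (Ordered Label Cover). *An instance consists of a bipartite graph $(U\cup W,E)$ with linearly ordered sides, an alphabet $\Sigma$, and a set of admissible label pairs for each edge. A labeling $U\cup W\to\Sigma$ satisfies an edge if it gives its ends an admissible pair. The instance is $k$-monotone if it comes with a partition of $E$ into at most $k$ matchings such that, for edges $uw$ and $u'w'$ of the same matching, $u<u'$ implies $w<w'$.*

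**Lemma 4.** *For every $\delta>0$ there are $k$ and $\Sigma$ for which it is **NP**-hard to distinguish $k$-monotone instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\delta$-fraction of the edges.*

We prove the lemma in Section 2.3.

**Theorem 5.** *For every $\delta\in\,]0,1[$ there is a constant $r_0$ such that, for all $\alpha$, $\beta$, and $r\ge r_0$, the Rent-RR shortest path problem with $r$ scenarios has no approximation algorithm with a factor smaller than $(1-\delta)\rho_2$, unless $\mathbf P=\mathbf{NP}$.*

**Proof.** Take an instance from Lemma 4 with nonempty matchings $E_1,\dots,E_k$. We use $k+1$ scenarios. Any larger number is obtained by repeating one of them.

For each $v\in U\cup W$, build a gadget with vertices $v^-$, $v^+$, and $v^\sigma$ for $\sigma\in\Sigma$. Its arcs are $(v^-,v^\sigma)$ and $(v^\sigma,v^+)$. Line up the gadgets of $U$ in their order, followed by those of $W$ in their order. Join the exit $v^+$ of each gadget to the entry of the next by a *connecting arc*. The first entry is $s$ and the last exit is $t$.

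For every edge $uw$, add the following *links*: the arc $(w^+,u^+)$, and an arc $(u^\sigma,w^\tau)$ for each admissible pair $(\sigma,\tau)$.

Let $M=2(\lambda+1)/\alpha$. Scenario $S_0$ assigns cost $M$ to all links and $0$ to all other arcs. For $i\ge1$, each edge $uw\in E_i$, and each $\sigma\in\Sigma$, scenario $S_i$ sets
$$c_i(u^-,u^\sigma)=c_i(w^\sigma,w^+)=\frac1{|E_i|},\qquad
c_i(u^\sigma,u^+)=c_i(w^-,w^\sigma)=\frac{\lambda}{|E_i|}.$$
Links of edges outside $E_i$ cost $M$ in $S_i$, and all remaining arcs cost $0$.

A path containing a link has total cost at least $\alpha M=2(\lambda+1)$. The paths without links correspond to labelings, and each of them has $c_i(p)=2(\lambda+1)$ for all $i\ge1$.

Suppose first that the labeling of $p$ satisfies all edges. Fix $i\geq1$ and let $u_1w_1,\dots,u_nw_n$ be the edges of $E_i$ in increasing order. Follow $p$ to $u_1^-$. For each $j$, traverse
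$$u_j^-,\ u_j^\sigma,\ w_j^\tau,\ w_j^+,$$
where $\sigma$ and $\tau$ are the labels chosen by $p$. If $j<n$, take the link to $u_j^+$ and follow $p$ to $u_{j+1}^-$. If $j=n$, follow $p$ to $t$. This route has weight $2$. As $C_0(p)=0$, we obtain
$$c(p)\le2\alpha(\lambda+1)+2(1-\alpha)=2(\alpha\lambda+1). \tag{2.1}$$

Now suppose that no labeling satisfies more than a $\delta$-fraction of $E$, and let $p$ be a path without links. Its labeling satisfies at most a $\delta$-fraction of some matching $E_i$, whose edges we number as above. Multiply all weights in $S_i$ by $n$. Put $L_0=0$ and
$$L_j=L_{j-1}+\begin{cases}2&\text{if }u_jw_j\text{ is satisfied,}\\ \lambda+1&\text{otherwise.}\end{cases}$$
Define a potential $\pi$ by $\pi(u_j^-)=\pi(w_j^-)=L_{j-1}$, $\pi(u_j^+)=\pi(w_j^+)=L_j$, and
$$\pi(u_j^\sigma)=\begin{cases}L_{j-1}+1&\text{if }u_j^\sigma\text{ lies on }p,\\ L_j-1&\text{otherwise,}\end{cases}\qquad
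\pi(w_j^\tau)=\begin{cases}L_j-1&\text{if }w_j^\tau\text{ lies on }p,\\ L_{j-1}+1&\text{otherwise.}\end{cases}$$
On the gadget of a vertex not matched by $E_i$, let $\pi=L_j$, where $j$ counts the smaller matched vertices on the same side. No arc raises $\pi$ by more than its weight:

1. An arc of a matched gadget raises $\pi$ by at most $\lambda$. Its weight is at least $\lambda$ unless it is an arc $(u_j^-,u_j^\sigma)$ or $(w_j^\tau,w_j^+)$ of $p$. These arcs have weight $1$ and raise $\pi$ by $1$.
2. Arcs of unmatched gadgets, connecting arcs, and the links $(w_j^+,u_j^+)$ do not raise $\pi$.
3. A link $(u_j^\sigma,w_j^\tau)$ could raise $\pi$ only if both ends lie on $p$. But then $u_jw_j$ is satisfied, and $L_j-1=L_{j-1}+1$.
4. Every other link has weight at least $nM\ge L_n$.

Since $\pi(s)=0$ and $\pi(t)=L_n$, we get $R_i(p)\ge L_n/n\ge(1-\delta)(\lambda+1)$. By (1.1),
$$c(p)\ge(1-\delta)(1+\alpha)(\lambda+1). \tag{2.2}$$
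Paths with links satisfy (2.2) as well. The quotient of the bounds in (2.2) and (2.1) is $(1-\delta)\rho_2$. ∎

### 2.3. Ordered Label Cover

We derive Lemma 4 by low-degree encoding and proof composition, in the manner of Arora et al. [3]. Lexicographic orders keep the constraints monotone, as in the expander constructions of [9, 10]. Below, "increasing" means strictly increasing. We use three known facts.

**(F1) Monotone expanders [6].** There are constants $d$ and $\mu>0$ with the following property. For every $n$, one can construct in time polynomial in $n$ a family of $d$ increasing partial maps $\psi$ on $\{1,\dots,n\}$ such that at least $\mu|Y|$ of the edges $\{x,\psi(x)\}$ leave each set $Y$ with $|Y|\le n/2$. (Small $n$ are covered by adding the map $x\mapsto x+1$.)

We call these the *expander maps*. Suppose a function on $\{1,\dots,n\}$ differs from its most frequent value at $n'$ points. Apply (F1) to the preimage of each other value. This gives at least $\mu n'/(2d)$ points $x$ at which the function differs from its value at some $\psi(x)$.

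**(F2) Proofs of proximity [4, 8].** For every $\delta_0>0$ there are constants $\kappa$ and $\eta_0>0$ and a polynomial algorithm that converts a Boolean circuit into a list of tests. Each test reads $\kappa$ bits among the input bits and some auxiliary bits. For an accepted input, some choice of auxiliary bits passes all tests. If an input has relative distance at least $\delta_0$ from every accepted input, every choice fails at least an $\eta_0$-fraction of the tests.

**(F3) Parallel repetition [17].** The $j$-th power of a label cover instance has edge set $E^j$, alphabet $\Sigma^j$, and coordinatewise admissibility. For all $\Sigma$ and $\eta,\delta>0$ there is a $j$ with the following property. If at most a $(1-\eta)$-fraction of the edges of an instance can be satisfied, then at most a $\delta$-fraction can be satisfied in its $j$-th power.

A *system* with $D$ maps and width $m$ consists of a linearly ordered set of *cells* and increasing partial maps $\psi_1,\dots,\psi_D$ on this set, one of which is the identity. The cells $\psi_a(v)$ are the *neighbors* of $v$. An assignment stores $m$ bits in every cell. Each cell has one constraint, given by a circuit with at most $m$ gates on the contents of its neighbors. The system has *gap* $\eta$ if every assignment violates at least an $\eta$-fraction of the constraints.

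**Lemma 6.** *For all constants $D$ and $\eta>0$ there are constants $D'$ and $\eta'>0$ with the following property. A system with $n$ cells, $D$ maps, and width $m\geq2$ can be transformed into a system with $D'$ maps that has, at our choice,*

*(a) width $(\log 2m)^{O(1)}$ and at most $n\,m^{O(1)}$ cells, or*

*(b) width $O(1)$ and at most $n\,2^{m^{O(1)}}$ cells.*

*Satisfiability is preserved, and gap $\eta$ becomes gap $\eta'$. The running time is polynomial in the stated bound on the number of cells.*

**Proof.** *Step 1: replacing constraints by tests.* Encode the content of each cell with a linear code of constant rate and constant relative distance $\delta_1$ [15]. For each cell $v$, consider the circuit that checks that the neighbors of $v$ hold codewords whose decodings satisfy the constraint of $v$. Apply (F2) to it with $\delta_0=\delta_1/(2D)$, and store the auxiliary bits in $v$. After adding unused bits and repeating tests cyclically, every cell has $K$ bits and $K$ tests, where $4\le K\le m^{O(1)}$.

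If the system is satisfiable, all tests can be passed. Conversely, given any bits, decode each cell to a nearest codeword. If the result violates the constraint of $v$, then the input of the circuit for $v$ has relative distance at least $\delta_0$ from every accepted input. Thus, under gap $\eta$, at least an $\eta_1$-fraction of all tests fails, where $\eta_1=\eta\eta_0/2$. The factor $2$ accounts for the repetition.

*Step 2: encoding by polynomials.* We choose a degree $\Delta$, a prime $P>2\Delta$, a dimension $e$, and vectors $z_1,\dots,z_K\in\{0,\dots,P-1\}^e$. We require that every string of $K$ bits equals $(f(z_1),\dots,f(z_K))$ for some homogeneous polynomial $f$ of degree $\Delta$ over $\mathbb F_P$, the zero polynomial included.

For (b), take $\Delta=1$, $P=3$, $e=K$, and the unit vectors. For (a), let
$$b=\lceil\log_2K\rceil,\qquad e=1+\lceil\log_bK\rceil,\qquad \Delta=(e-1)(b-1),\qquad 2\Delta<P\le4\Delta,$$
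and take distinct vectors from $\{1\}\times\{0,\dots,b-1\}^{e-1}$. The required polynomial is obtained by interpolating in the last $e-1$ variables and homogenizing with the first.

*Step 3: the new system.* Let $Q=\{1,\dots,N\}^e\subset\mathbb Z^e$ with $N=\lceil8\kappa eP^2/\eta_1\rceil$. The new cells are the tuples $(v,j,\theta,x)$, ordered lexicographically. Here $v$ is an old cell, $1\le j\le K$, $0\le\theta<P$, and $x\in Q$.

A new cell stores an element $F\in\mathbb F_P$ and univariate polynomials $h_1,\dots,h_\kappa$ of degree at most $\Delta$. Stored numbers are read modulo $P$. Suppose the $l$-th bit read by test $j$ of $v$ is bit $i_l$ of the neighbor $u_l$. The constraint of $(v,j,\theta,x)$ demands the following, whenever the cells referred to exist:

1. The value $F$ is the same in each cell obtained by applying an expander map to the pair $(j,\theta)$, viewed as one of $KP$ lexicographically ordered points.
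2. The tuple $(h_1,\dots,h_\kappa)$ is the same in each cell obtained by applying an expander map to $\theta$.
3. For each $l$, the value $h_l(\theta)$ equals the entry $F$ of the cell $(u_l,j,\theta,x+\theta z_{i_l})$.
4. The coefficients of degree $\Delta$ of $h_1,\dots,h_\kappa$ are bits that pass test $j$ of $v$.

The maps in conditions 1 and 2 are increasing. For condition 3, use one map for each pair $(l,a)$, defined on the cells with $u_l=\psi_a(v)$ whose target exists. It is increasing, because $\psi_a$ is increasing, $(j,\theta)$ is unchanged, and for fixed $(v,j,\theta)$ it translates $x$. So $D'=1+2d+\kappa D$ maps suffice.

In case (a), $N$ and $P$ are polylogarithmic in $K$ and $e=O(\log K/\log\log K)$, so $|Q|=K^{O(1)}$. In case (b), $|Q|=K^{O(K)}$ and each constraint reads a constant number of bits. This gives the stated sizes and widths.

*Step 4: correctness.* Suppose all tests can be passed, and let $f_v$ be the polynomial encoding the bits of $v$. Store
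$$F=f_v(x),\qquad h_l(\xi)=f_{u_l}(x+\xi z_{i_l}).$$
By homogeneity, the coefficient of $\xi^\Delta$ in $h_l$ is $f_{u_l}(z_{i_l})$. All four conditions hold.

Now suppose the old system has gap $\eta$, and consider an assignment violating an $\varepsilon$-fraction of the new constraints. Let $\varphi_v(x)$ be the most frequent entry $F$ among the cells with given $v$ and $x$. Ties are broken in a fixed way. Call a cell *good* if

- its constraint holds,
- its tuple $(h_1,\dots,h_\kappa)$ is the most frequent one among the cells with the same $(v,j,x)$, and
- for each $l$, the cell in condition 3 exists and has $F=\varphi_{u_l}(x+\theta z_{i_l})$.

Some vector $x+\theta z_{i_l}$ leaves $Q$ for at most a fraction $\kappa eP^2/N\le\eta_1/8$ of the cells. By (F1) and conditions 1 and 2, the entry $F$ and the tuple each deviate from their most frequent value in at most a fraction $2d\varepsilon/\mu$ of the cells. The $\kappa D$ maps of condition 3 are injective. So the fraction of cells that are not good is at most
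$$\zeta=\Big(1+\frac{2d(\kappa D+1)}{\mu}\Big)\varepsilon+\frac{\eta_1}{8}.$$

Call a triple $(v,j,x)$ good if more than $3P/4$ of its $P$ cells are good. By Markov's inequality and averaging, we can fix an $x$ for which $(v,j,x)$ is good for all but at most a $4\zeta$-fraction of the pairs $(v,j)$.

For an old cell $u$ and a position $i$, consider the partial function $\theta\mapsto\varphi_u(x+\theta z_i)$. At most one polynomial of degree at most $\Delta$ agrees with it at more than $3P/4$ points, since two such polynomials agree at more than $P/2>\Delta$ points. If this polynomial exists and its coefficient of degree $\Delta$ is a bit, use it as bit $i$ of $u$. Otherwise use $0$.

If $(v,j,x)$ is good, the polynomial found for $(u_l,i_l)$ is the polynomial $h_l$ shared by its good cells. By condition 4, test $j$ of $v$ is passed. Step 1 therefore gives $4\zeta\ge\eta_1$, which bounds $\varepsilon$ below by a positive constant $\eta'$. ∎

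**Proof of Lemma 4.** A circuit satisfiability instance of size $n$ is a system with a single cell that is either satisfiable or has gap $1$. Two applications of Lemma 6(a) reduce the width to $(\log\log n)^{O(1)}$. One application of Lemma 6(b) then makes it constant. The resulting system has polynomial size and a constant number $D$ of maps. It is either satisfiable or has a constant gap $\eta$.

Let $U$ and $W$ be ordered copies of the set of cells, and join each $v\in U$ to its neighbors in $W$. A label in $W$ is the content of a cell. A label of $v\in U$ lists contents for all neighbors of $v$. We pad both label sets to a common alphabet. A pair is admissible if the list satisfies the constraint of $v$ and agrees with the label at the other end.

The maps partition the edges into at most $D$ monotone matchings, where an edge given by several maps is assigned to one of them. A satisfying assignment yields a labeling that satisfies all edges. Under gap $\eta$, each constraint violated by the labels of $W$ gives an unsatisfied edge, so at least an $\eta/D$-fraction of the edges is unsatisfied.

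Finally, apply (F3) and order $U^j$ and $W^j$ lexicographically. A product of monotone matchings is again a monotone matching, so the power is $D^j$-monotone. ∎

## 3. APPROXIMATION ALGORITHMS

### 3.1. General Directed Graphs

The algorithm of [7] computes a robust path in $G$ and thus ignores the recovery in the first stage. We compute a robust path in a larger graph. This graph records information about the recovery that remains useful after cycles are removed from the first-stage walk.

We use $3r+1$ tokens: one *leader* and, for each scenario $S_i$, two *guards* and one *buyer*. The vertices of the *token graph* $\hat G$ are the placements of the tokens on $V$. Its arcs are the *moves*. A move chooses an arc $a=(u,v)$ and a nonempty set $T$ of tokens standing on $u$, and takes them to $v$. There is one rule:

> If $T$ contains both guards of a scenario, it must also contain the buyer of that scenario.

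The cost $\hat c_i$ of a move is the sum of two charges:

- $\alpha c_i(a)$, paid once if $T$ contains the leader or a guard of $S_i$;
- $(1-\alpha)c_i(a)$, paid if $T$ contains the buyer of $S_i$.

A *schedule* is a walk in $\hat G$ that takes all tokens from $s$ to $t$.

**Theorem 7.** *For fixed $r$ and $\varepsilon>0$, consider the following algorithm.*

**First stage:** *Use the FPTAS of [2] in $\hat G$ to find a schedule that minimizes $\max_i\hat c_i$ within a factor $1+\varepsilon$. Reserve any simple $(s,t)$-path $p$ whose arcs were traversed by the leader.*

**Recovery:** *In scenario $S_i$, take an $(s,t)$-path of minimum weight.*

*This algorithm runs in time polynomial in the input size and $1/\varepsilon$. Its approximation factor is $(1+\varepsilon)\max\{\rho_0,\rho_1\}$.*

The graph $\hat G$ has $|V|^{3r+1}$ vertices and polynomially many arcs, which gives the running time. The factor follows from the next two lemmas.

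**Lemma 8.** *For every $p\in\mathcal P$ there is a schedule with $\hat c_i\le C_i(p)$ for all $i$.*

**Proof.** Let $p=v_0v_1\dots v_n$. Fix $i$ and an optimal recovery path $q_i$, and cut $q_i$ at all vertices of $p$. Each piece is an arc of $p$ or contains no arc of $p$. Call a piece of the second kind a *detour* if it leads from some $v_j$ to some $v_k$ with $k>j$. The detour *spans* the arcs of $p$ between these vertices. Let $A_i$ be the set of arcs of $p$ spanned by no detour.

If $(v_j,v_{j+1})\in A_i$, then no piece other than this arc leads from $\{v_0,\dots,v_j\}$ to $\{v_{j+1},\dots,v_n\}$. So $q_i$ contains this arc and visits none of $v_{j+1},\dots,v_n$ earlier. Consequently, $q_i$ traverses all arcs of $A_i$, in the same order as $p$.

Choose an inclusionwise minimal family of detours spanning $p\setminus A_i$, and number its members by their starting points on $p$. By minimality, no span contains another. Moreover, two detours whose numbers differ by at least $2$ span no common arc, as a detour between them would be redundant. Give the odd detours to one guard of $S_i$ and the even detours to the other.

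Having done this for every $i$, we move the leader along $p$. When it stands on $v_j$, $j<n$, we proceed as follows:

1. Each guard with a detour starting at $v_j$ traverses that detour alone and waits at its end.
2. For each $i$ with $(v_j,v_{j+1})\in A_i$, the buyer of $S_i$ advances alone along $q_i$ to $v_j$.
3. The leader crosses $(v_j,v_{j+1})$ with these buyers and with every guard none of whose detours spans this arc.

At the end, the buyers complete their paths alone.

Both guards of $S_i$ move together only on arcs of $A_i$, where their buyer accompanies them. So all moves obey the rule. The detours are arc disjoint and lie in $q_i\setminus p$. Hence
$$\hat c_i\le\alpha c_i(p)+\alpha c_i(q_i\setminus p)+(1-\alpha)c_i(q_i)\le C_i(p).\qquad∎$$

**Lemma 9.** *Consider any schedule and any $p\in\mathcal P$ whose arcs are traversed by the leader. Then $C_i(p)\le\max\{\rho_0,\rho_1\}\,\hat c_i$ for all $i$.*

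**Proof.** Fix $i$ and write $y=c_i(p)$ and $R=R_i(p)$. Guards and buyer are those of $S_i$. Let $h(a)$ count the moves along $a$ that involve the leader or a guard. Then $h\ge\chi_p$, where $\chi_p$ is the incidence vector of $p$. Put
$$z=\sum_{a\in A}\big(h(a)-\chi_p(a)\big)c_i(a)\ge0,$$
and let $\ell$ be the $c_i$-cost of the buyer's walk. Then
$$\hat c_i=\alpha y+\alpha z+(1-\alpha)\ell. \tag{3.1}$$

Let $H$ be the subgraph formed by the arcs with $h(a)>0$. Let $B$ be the set of arcs with $h(a)=1$ that lie on every $(s,t)$-path of $H$, and put $b=c_i(B)$. Every $a\in B$ belongs to $p$ and is traversed by both guards. As $h(a)=1$, they traverse it in the same move, so the buyer traverses it too. The weight of the buyer's walk therefore gives
$$R\le\lambda\ell-(\lambda-1)b. \tag{3.2}$$

Next, give the arcs the capacities $h+\chi_B$. Every $(s,t)$-cut has $h$-capacity at least $1$. If this capacity is exactly $1$, the only arc of $H$ in the cut belongs to $B$. So every cut has capacity at least $2$, and there is an $(s,t)$-flow of value $2$. Its total weight is at least $2R$. The flow is bounded by $\chi_p+(h-\chi_p)+\chi_B$, and $B\subseteq p$. Hence
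$$2R\le y+\lambda z+b. \tag{3.3}$$

Add $(1-\alpha)$ times (3.2) to $\alpha$ times (3.3). The coefficient of $b$ becomes $\alpha-(1-\alpha)(\lambda-1)=-\beta\le0$. With (3.1), we obtain
$$\lambda\hat c_i\ge\alpha(\lambda-1)y+(1+\alpha)R. \tag{3.4}$$
From (3.1) and $R\le\lambda\ell$ we also get
$$\lambda\hat c_i\ge\alpha\lambda y+(1-\alpha)R. \tag{3.5}$$

If $y=0$, then $C_i(p)=0$. Otherwise let $x=R/y$, which lies in $[0,1]$ by (1.1). For $x\ge1/2$, inequality (3.4) gives
$$\frac{C_i(p)}{\hat c_i}\le\frac{\lambda(\alpha+(1-\alpha)x)}{\alpha(\lambda-1)+(1+\alpha)x}.$$
This bound is monotone in $x$, with the values $\rho_1$ at $x=1/2$ and $\rho_0$ at $x=1$. For $x\le1/2$, inequality (3.5) gives
$$\frac{C_i(p)}{\hat c_i}\le\frac{\lambda(\alpha+(1-\alpha)x)}{\alpha\lambda+(1-\alpha)x}.$$
This bound is also monotone, with the values $1$ at $x=0$ and $\rho_1$ at $x=1/2$. ∎

Let $\tau_r(\alpha,\beta)$ be the infimum of the factors achievable in polynomial time with $r$ scenarios. Theorems 2, 5, and 7, combined with (1.2), give our main result.

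**Corollary 10.** *Assume $\mathbf P\ne\mathbf{NP}$.*

1. *If $\beta\ge1$, then $\tau_r(\alpha,\beta)=\dfrac{1+\beta}{1+\alpha\beta}$ for all $\alpha$ and all $r\ge2$.*
2. *If $\beta<\alpha$, then $\tau_r(\alpha,\beta)>\dfrac{1+\beta}{1+\alpha\beta}$ for all sufficiently large $r$. Hence the conclusion of statement 1 fails for every $\beta<1$.*
3. *If $\beta<1$, then $\frac12(\rho_1-1)<\tau_r(\alpha,\beta)-1\le\rho_1-1$ for all sufficiently large $r$.*

### 3.2. Acyclic Graphs

Both reductions of Section 2 use directed cycles. A simpler token graph shows that this cannot be avoided.

**Theorem 11.** *For fixed $r$, the Rent-RR shortest path problem on acyclic graphs has an FPTAS.*

**Proof.** Use only the leader and the $r$ buyers, and allow all moves. In $S_i$, a move along $a$ costs $\alpha c_i(a)$ if the leader takes part. If the buyer of $S_i$ takes part, we add $(1-\alpha)c_i(a)$ when it moves with the leader and $(1+\beta)c_i(a)$ otherwise.

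As $G$ is acyclic, the leader traverses a simple path $p$, and the schedule costs at least $C_i(p)$ in $S_i$. Conversely, any path $p$ and each of its optimal recovery paths traverse their common arcs in the same order. So every buyer can cross these arcs together with the leader, which gives a schedule of cost exactly $C_i(p)$ for all $i$. It remains to apply the FPTAS of [2]. ∎

## 4. CONCLUSIONS

We studied the Rent-RR shortest path problem with a fixed number of scenarios. For $\beta\ge1$ and at least two scenarios, its approximation threshold is $(1+\beta)/(1+\alpha\beta)$, unless $\mathbf P=\mathbf{NP}$. In this range, the difficulty of routing a simple path through one arc accounts for the entire loss. For every $\beta<1$ and $\alpha>\beta$, coordinating the recovery paths of sufficiently many scenarios causes a strictly larger loss.

The exact threshold for $\beta<1$ remains open. Its supremum over $r$ lies between $\max\{\rho_0,\rho_2\}$ and $\rho_1$.
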